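# A characterization of strong orthogonal arrays of every strength, with asymptotically optimal arrays of strength four

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tang [*Ann. Statist.* **42** (2014) 1347–1360] characterized strong orthogonal arrays of strength three through semi-embeddable orthogonal arrays and left higher strengths open. We extend their theorem to every strength $t\ge3$, using ordered orthogonal arrays of depth $\lfloor t/2\rfloor$. We then show that, at strength four, all but $o(M)$ of the $M$ columns of an ordinary orthogonal array can be refined into a strong orthogonal array, provided that its aliasing is bounded. This includes all linear arrays over a fixed field. The corresponding assertion for strength five is false. As applications, we prove that the largest $m$ for which an $\mathrm{SOA}(n,m,16,4)$ exists is $(1-o(1))\sqrt{2n}$ for $n=2^{4k-1}$, which asymptotically attains the generalized Rao bound, and we construct an $\mathrm{SOA}(2^{4k+1},4^k-2,32,5)$ for every $k\ge2$.

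## 1. Introduction

A design for a computer experiment should spread its points evenly over the input region. With many inputs, one can realistically ask for this only in projections of low dimension. The strong orthogonal arrays of He and Tang (2013) serve that purpose. In $t$ dimensions they stratify as well as ordinary orthogonal arrays of strength $t$, and in fewer dimensions they stratify on finer grids. When the run size is a power of the base, they are equivalent to the nets of quasi-Monte Carlo integration [Niederreiter (1987)].

The basic question is how many factors the finer stratification costs. For strength three, He and Tang (2014) proved that a strong orthogonal array exists exactly when there is an ordinary array whose columns each pass a separate test, a property they named semi-embeddability. In particular, the cost is at most one factor. Bierbrauer, Edel and Schmid (2002) had treated the linear case. Subsequent work includes arrays of strength two plus [He, Cheng and Tang (2018)] and arrays of strength three with additional stratification [Shi and Tang (2020)].

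Less is known at higher strengths. The general construction of He and Tang (2013), which goes back to Lawrence (1996) and Mullen and Schmid (1996), loses about half of the columns at strengths four and five. Linear arrays can be refined under counting conditions of Gilbert–Varshamov type [Bierbrauer, Edel and Schmid (2002)], which require enough runs relative to the number of factors. In base two, the best infinite families known to us come from BCH and related codes. With $n$ a power of four, they have about $\sqrt n$ factors at strength four [Edel and Bierbrauer (1998)] and about $\sqrt n/2$ at strength five [Helleseth, Kløve and Levenshtein (2003), Bierbrauer and Edel (2005)]. At strength four, the generalized Rao bound of Martin and Stinson (1999) allows about $\sqrt{2n}$.

This paper first extends the characterization of He and Tang to all strengths. We then use it to show that an array of strength four with bounded aliasing loses only a vanishing fraction of its $M$ columns. A two-level linear array loses $O(\log M)$ columns. Applied to the nonlinear Kerdock arrays, the method gives $(1-o(1))\sqrt{2n}$ factors at strength four when $n=2^{4k-1}$. At strength five, it halves the run size of every second member of the Bierbrauer–Edel family at the cost of three factors.

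Section 2 fixes notation. Section 3 gives the characterization and its consequences for ordinary arrays. The two families are constructed in Section 4, and Section 5 lists what remains open. The longer proofs are collected in the Appendix.

## 2. Notation and background

We view columns as random variables on the set of runs, with all runs equally likely. A list of columns is *uniform* if all of its level combinations occur equally often. An $\mathrm{OA}(n,m,s,t)$ has $n$ runs and $m$ columns with levels $0,\ldots,s-1$, where $s\ge2$, and every set of at most $t$ of its columns is uniform. It is *linear* if its runs form a vector space over $\mathrm{GF}(s)$.

A column $d$ with levels $0,\ldots,s^r-1$ is identified with the list of its $r$ digits in base $s$, the most significant first. Write $d^{(u)}$ for its first $u$ digits. An array $D=(d_1,\ldots,d_m)$ of such columns is an *ordered orthogonal array* of depth $r$ and strength $t$, denoted by $\mathrm{OOA}(n,m,s,r,t)$, if

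$$
\bigl(d_1^{(u_1)},\ldots,d_m^{(u_m)}\bigr)\text{ is uniform whenever }0\le u_j\le r\text{ and }\sum_j u_j\le t. \tag{1}
$$

Depth one gives an $\mathrm{OA}(n,m,s,t)$. Depth $t$ gives precisely a strong orthogonal array $\mathrm{SOA}(n,m,s^t,t)$ [He and Tang (2013)]. To *refine* an array is to append digits to its columns. We write $f(n,s,t)$ and $h(n,s,t)$ for the largest $m$ for which an $\mathrm{OA}(n,m,s,t)$ and an $\mathrm{SOA}(n,m,s^t,t)$, respectively, exist.

When $s=2$, we may code digits as $\pm1$. A list of such columns is uniform if and only if every nonempty product of them has mean zero. The following bound is a special case of the result of Martin and Stinson (1999).

**Lemma 1.** *An $\mathrm{SOA}(n,m,16,4)$ satisfies $m^2+5m+2\le 2n$.*

Indeed, let $a_i,b_i$ be the first two digits of column $i$. By (1), the $1+3m+\binom m2$ columns $1$, $a_i$, $b_i$, $a_ib_i$ and $a_ia_j$ $(i<j)$ are mutually orthogonal.

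We also need the matrix Bernstein inequality [Tropp (2012), Theorem 1.6]. Here $\|\cdot\|$ is the spectral norm.

**Lemma 2.** *Let $Z_v$ be finitely many independent random real $\alpha\times\beta$ matrices with mean zero and $\|Z_v\|\le\rho$. If $\|\sum_v E Z_vZ_v^T\|$ and $\|\sum_v E Z_v^TZ_v\|$ are at most $\sigma^2$, then for $x>0$,*

$$
P\Bigl(\Bigl\|\sum_v Z_v\Bigr\|\ge x\Bigr)\le(\alpha+\beta)\exp\Bigl(-\frac{x^2}{2\sigma^2+2\rho x/3}\Bigr).
$$

## 3. Characterizing strong orthogonal arrays of every strength

Fix $t\ge3$ and $m\ge2$, and put

$$
r=\lfloor t/2\rfloor,\qquad q=t-r-1,
$$

so that $1\le q\le r$. Let $D$ be an $\mathrm{OOA}(n,m,s,r,t)$. Select the runs on which one column takes a given one of its $s^r$ levels, delete that column, and keep the first $q$ digits of the others. By (1), the result is an $\mathrm{OOA}(n/s^r,m-1,s,q,q+1)$. We call the $ms^r$ arrays so obtained the *children* of $D$.

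**Definition 1.** The array $D$ is *semi-embeddable* if each of its children can be enlarged by one column to an $\mathrm{OOA}(n/s^r,m,s,q,q+1)$.

**Theorem 1.** *Let $t\ge3$ and $m\ge2$. An $\mathrm{OOA}(n,m,s,\lfloor t/2\rfloor,t)$ can be refined into an $\mathrm{SOA}(n,m,s^t,t)$ if and only if it is semi-embeddable. Hence an $\mathrm{SOA}(n,m,s^t,t)$ exists if and only if a semi-embeddable $\mathrm{OOA}(n,m,s,\lfloor t/2\rfloor,t)$ exists.*

For $t=3$ we have $r=q=1$, and Theorem 1 is the main theorem of He and Tang (2014). Our proof extends their branching argument.

For $t=4$, the children are still ordinary arrays of strength two, but $D$ has depth two. The second digits of different columns constrain one another, and so they cannot be chosen separately. We now show how to choose them, starting from an ordinary array. The term "clear" below is borrowed from the theory of fractional factorial designs.

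**Definition 2.** In an orthogonal array of strength four, a *word* is a set of five columns that is not uniform. A set of three columns is *clear* if it lies in no word. The *aliasing number* of the array is the largest number of words that contain a given set of three columns.

**Proposition 1.** *Let $(\delta,a_1,\ldots,a_L)$ be an $\mathrm{OA}(n,L+1,s,4)$, and let $I\subseteq\{1,\ldots,L\}$ with $|I|\ge2$. Let $\pi:I\to\{1,\ldots,L\}$ be an injection that fixes no element and interchanges no two elements. If $\{\delta,a_i,a_{\pi(i)}\}$ is clear for all $i\in I$, then $(a_i)_{i\in I}$ can be refined into an $\mathrm{SOA}(n,|I|,s^4,4)$.*

The second digit of column $i$ is $\delta+a_{\pi(i)}$ modulo $s$. Thus one spare column serves all factors, whereas the usual construction spends one spare column on each factor.

For a first application, stack $s$ copies of an $\mathrm{OA}(n,m,s,4)$ and let $\delta$ record the copy. Every triple containing $\delta$ is clear. Taking $\pi$ to be a cyclic shift gives the following result.

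**Corollary 1.** *If $m\ge4$ and an $\mathrm{OA}(n,m,s,4)$ exists, then an $\mathrm{SOA}(sn,m,s^4,4)$ exists.*

Keeping the run size fixed is harder, because an economical array may have no clear triples at all. The next theorem is proved by showing that deleting a small random set of columns creates enough of them.

**Theorem 2.** *For each integer $\kappa\ge1$, there is a constant $C_\kappa$, independent of $n$, $M$ and $s$, with the following property. Every $\mathrm{OA}(n,M,s,4)$ with $M\ge5$ and aliasing number at most $\kappa$ can be refined into a strong orthogonal array of strength four after deleting at most*

$$
C_\kappa M^{1-1/\kappa}(\log M)^{1/\kappa}
$$

*of its columns.*

The hypothesis holds for broad classes of algebraic arrays.

**Lemma 3.** *Let $A$ be an $\mathrm{OA}(n,M,s,4)$.*

(i) *If $A$ is linear, then its aliasing number is at most $(s-1)^2$.*

(ii) *Suppose that the runs are indexed by a finite group, and each column is constant on the left cosets of some subgroup of index at most $\nu$. Then the aliasing number is at most $s^8\nu^{10}$.*

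**Corollary 2.** *For a fixed prime power $s$, every linear $\mathrm{OA}(n,M,s,4)$ yields an $\mathrm{SOA}(n,M-o(M),s^4,4)$ as $M\to\infty$. For $s=2$, only $O(\log M)$ columns are lost.*

No relation between $n$ and $M$ is assumed here. The result does not carry over to strength five.

**Theorem 3.** *Let $M=2^k$ with $k\ge3$ odd. There is a linear $\mathrm{OA}(2M^2,M,2,5)$ in which no set of more than $(5M+2)/6$ columns can be refined, linearly or otherwise, into a strong orthogonal array of strength five.*

## 4. Construction of $\mathrm{SOA}(n,m,16,4)$ and $\mathrm{SOA}(n,m,32,5)$

We begin with two explicit constructions from clear triples. The second attaches one new column to all first digits and another to all second digits, a device used for strength three by Shi and Tang (2020).

**Proposition 2.** *Suppose that a two-level orthogonal array of strength four with $n$ runs has distinct columns $\delta,a_1,a_1',\ldots,a_p,a_p'$, where $p\ge2$, and that every $\{\delta,a_i,a_i'\}$ is clear. Then an $\mathrm{SOA}(n,\lfloor3p/2\rfloor,16,4)$ and an $\mathrm{SOA}(4n,2p,32,5)$ exist.*

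We apply both propositions to the shortened codes of Kerdock (1972). It is classical that these are arrays of strength four. We derive the additional properties below from the $\mathbb Z_4$-linear description of Hammons et al. (1994).

**Lemma 4.** *Let $M=4^k$ with $k\ge2$, and let $F=\mathrm{GF}(M/2)$. There is an $\mathrm{OA}(M^2/2,M-1,2,4)$ with columns $\delta$ and $a_x^+,a_x^-$ $(x\in F^*)$ that has the following properties.*

(i) *Every $\{\delta,a_x^+,a_x^-\}$ is clear.*

(ii) *There is a family $\mathcal H$ of $4$-subsets of $F^*$, with each pair of elements in at most two members, such that in every word containing $\delta$, the subscripts of the other four columns form a member of $\mathcal H$.*

**Theorem 4.** *There is an absolute constant $C$ such that, for $k\ge2$, $n=2^{4k-1}$ and $M=\sqrt{2n}=4^k$,*

$$
\max\Bigl\{\frac{3M}{4}-2,\ M-C\sqrt{M\log M}\Bigr\}\le h(n,2,4)\le M-3.
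$$

*In particular, $\limsup_{n\to\infty}h(n,2,4)/\sqrt n=\sqrt2$.*

From the same ordinary array, the construction of He and Tang (2013) gives $M/2-1$ factors. At these run sizes, the infinite families of linear arrays known to us have only $(1+o(1))M/2$ columns even before refinement; see Czerwinski and Pott (2024) and Kölsch (2026). Theorem 4 asymptotically doubles these numbers. Its first lower bound is explicit. For example, it gives 766 factors for $n=2^{19}$, compared with 511 from the general construction.

Theorem 4 also shows that the theorem of He and Tang (2014) cannot be extended verbatim. Deleting a column from the array of Lemma 4 leaves an embeddable $\mathrm{OA}(n,M-2,2,4)$, which is therefore semi-embeddable in their sense. Yet no $\mathrm{SOA}(n,M-2,16,4)$ exists.

Taking $p=M/2-1$ in Proposition 2 and using Lemma 4(i), we obtain our last result.

**Theorem 5.** *For every $k\ge2$, an $\mathrm{SOA}(2^{4k+1},4^k-2,32,5)$ exists. Equivalently, there is a $(4k-4,\,4k+1,\,4^k-2)$-net in base two.*

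The first three arrays are an $\mathrm{SOA}(2^9,14,32,5)$, an $\mathrm{SOA}(2^{13},62,32,5)$ and an $\mathrm{SOA}(2^{17},254,32,5)$. In comparison, the family of Bierbrauer and Edel (2005) uses $2^{4k+2}$ runs for $4^k+1$ factors.

## 5. Discussion and future work

Theorem 1 shows that, at any strength, only the first $\lfloor t/2\rfloor$ digits have to be chosen jointly. The remaining digits can be supplied one column and one child at a time. Theorem 2 makes the joint choice at strength four, under the assumption of bounded aliasing. Without that assumption we have only Corollary 1, and we do not know whether $h(n,s,4)/f(n,s,4)\to1$ along all multiples $n$ of $s^4$. Nor do we know whether the error terms in Theorems 2 and 4 can be replaced by constants.

Theorem 3 concerns particular arrays and does not separate $h(n,2,5)$ from $f(n,2,5)$. Theorem 5 gives about $\sqrt{n/2}$ factors, while the Rao bound allows about $\sqrt n$. Closing this gap is a natural next problem.

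## Appendix

**Proof of Theorem 1.** Suppose that $D=(d_1,\ldots,d_m)$ has been refined into an $\mathrm{SOA}(n,m,s^t,t)$. Let $g_i$ consist of digits $r+1,\ldots,t-1$ of its $i$th column, so that $g_i$ has $q$ digits. Take $0\le u_j\le q$ with $\sum_ju_j\le q+1$. Since $r+q+1=t$, the list formed by $d_i$, $g_i^{(u_i)}$ and the $d_j^{(u_j)}$ for $j\ne i$ is uniform. Conditioning on $d_i$ shows that the restriction of $g_i$ enlarges each child that comes from column $i$.

Conversely, let $D$ be semi-embeddable. The $s^r$ children that come from column $i$ partition the runs. Choose an additional column for each of them, and join these into one column $g_i$ with $q$ digits. Define

$$
\tilde d_i=\bigl(d_i,\ g_i,\ d_{i+1}^{(1)}\bigr),
$$

with subscripts modulo $m$. This column has $t$ digits. We verify (1) for the $\tilde d_j$ and any $(u_1,\ldots,u_m)$ with sum at most $t$.

If all $u_j\le r$, the assertion is a property of $D$.

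If $r<u_i<t$ for some $i$, then $\sum_{j\ne i}u_j\le t-r-1=q\le r$, so the other columns contribute only digits present in the children. Moreover, $u_i-r\le q$ and $(u_i-r)+\sum_{j\ne i}u_j\le q+1$. By the choice of $g_i$, the list formed by $g_i^{(u_i-r)}$ and the $d_j^{(u_j)}$ for $j\ne i$ is uniform conditionally on each level of $d_i$. As $d_i$ is uniform, the assertion follows.

If $u_i=t$, the digits involved are those of the case $u_i=t-1$, $u_{i+1}=1$, which has just been treated.

Finally, every strong orthogonal array refines the array of its first $r$ digits. This gives the existence statement. $\square$

**Proof of Proposition 1.** Arithmetic is modulo $s$. Put $b_i=\delta+a_{\pi(i)}$ for $i\in I$. Let $S$ be any set of at most four columns among $a_1,\ldots,a_L$ that includes $a_i$ and $a_{\pi(i)}$. By clearness and strength four, $S\cup\{\delta\}$ is uniform. Therefore

$$
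b_i\text{ is uniform and independent of }S. \tag{2}
$$

We first show that the columns $(a_i,b_i)$, $i\in I$, form an $\mathrm{OOA}(n,|I|,s,2,4)$. A list in (1) with no second digit is uniform by strength four. A list with one second digit is contained in some $(a_i,b_i,a_j,a_l)$, and is uniform by (2). A list $(a_i,b_i,a_j,b_j)$ is a bijective transform of

$$
(a_i,\ a_j,\ a_{\pi(j)}-a_{\pi(i)},\ b_i).
$$

The indices $\pi(i),\pi(j)$ are distinct, and at least one of them lies outside $\{i,j\}$. Hence the first three entries are uniform by strength four, and (2) applies to the fourth.

The assumptions on $\pi$ imply $L\ge3$. For $i\in I$, choose $l\notin\{i,\pi(i)\}$ and put $c_i=\delta+a_l$. For any $j\ne i$, the list $(a_i,b_i,c_i,a_j)$ is a bijective transform of

$$
(a_i,\ a_j,\ a_l-a_{\pi(i)},\ b_i).
$$

At least one of $l,\pi(i)$ lies outside $\{i,j\}$, so this list is uniform for the same reasons. Thus $c_i$ enlarges every child that comes from column $i$, and Theorem 1 applies. $\square$

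Theorems 2 and 4 rest on the following combinatorial result.

**Lemma 5.** *For each integer $\kappa\ge1$, there is a constant $C'_\kappa$ with the following property. Let $\mathcal H$ be a family of $4$-subsets of a set $V$ of size $L\ge3$, with each pair in at most $\kappa$ members. Then there are a set $R\subseteq V$ with*

$$
|R|\le C'_\kappa L^{1-1/\kappa}(\log L)^{1/\kappa}
$$

*and a permutation $\pi$ of $V$ without cycles of length one or two, such that every member of $\mathcal H$ that contains a pair $\{i,\pi(i)\}$ meets $R$.*

**Proof.** For bounded $L$, take $R=V$ and let $\pi$ be a single cycle. We may thus assume that $L$ is large in terms of $\kappa$. Put

$$
\eta=\frac1{10(\kappa+1)},\qquad
\varepsilon=\Bigl(\frac{60\kappa\log L}{\eta^2L}\Bigr)^{1/\kappa}<1,\qquad
\Delta_l=\frac{\varepsilon^lL}{2}\quad(0\le l\le\kappa).
$$

Let $J$ be the $L\times L$ matrix of ones. Call a zero-one matrix $B$ *$l$-regular* if

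$$
\|B-(\Delta_l/L)J\|\le(l+1)\eta\Delta_l
$$

and all its row and column sums differ from $\Delta_l$ by at most $(l+1)\eta\Delta_l$.

*Step 1: a tournament.* Orient each pair of $V$ independently by a fair coin, and let $B_0$ be the adjacency matrix. With $E_{ij}$ denoting matrix units, $B_0-(J-\mathrm{Id})/2$ is the sum over $i<j$ of independent matrices $\pm(E_{ij}-E_{ji})/2$. By Lemma 2 with $\sigma^2=(L-1)/4$ and $\rho=1/2$, its norm is $O(\sqrt{L\log L})$ with probability tending to one. The row and column sums are binomial, and likewise all equal $L/2+O(\sqrt{L\log L})$. Fix an outcome for which $B_0$ is $0$-regular.

For each arc $(i,j)$, order the members of $\mathcal H$ that contain $\{i,j\}$. For $1\le l\le\kappa$, give the arc an *$l$th label* as follows. If there is an $l$th member, the label is one of its two elements other than $i,j$. Otherwise the label is a new symbol, outside $V$, used for this arc only.

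*Step 2: thinning.* Suppose that $B_{l-1}$ is an $(l-1)$-regular matrix whose arcs are arcs of $B_0$. Write $B_{l-1}=\sum_vP_v$, where $P_v$ consists of its arcs with $l$th label $v$. If $(i,j)$ has label $v\in V$, then $j$ lies in one of the at most $\kappa$ members containing $\{i,v\}$, and similarly with $i$ and $j$ interchanged. Hence every $P_v$ has row and column sums at most $2\kappa$, and $\|P_v\|\le2\kappa$.

Let the $\xi_v$ be independent Bernoulli variables with mean $\varepsilon$, and set

$$
B_l=\sum_v\xi_vP_v,\qquad R_l=\{v\in V:\xi_v=1\}.
$$

The row and column sums of $B_{l-1}$ are at most $2\Delta_{l-1}$. The nonnegative symmetric matrices $\sum_vP_vP_v^T$ and $\sum_vP_v^TP_v$ therefore have row sums, and hence norms, at most $4\kappa\Delta_{l-1}$. So Lemma 2 applies to

$$
B_l-\varepsilon B_{l-1}=\sum_v(\xi_v-\varepsilon)P_v
$$

with $\rho=2\kappa$ and $\sigma^2=4\kappa\Delta_l$. Its scalar case applies, with the same parameters, to each of the $2L$ row and column sums of this matrix. The probability that the norm, or the absolute value of one of these sums, reaches $\eta\Delta_l$ is at most

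$$
6L\exp\Bigl(-\frac{\eta^2\Delta_l}{10\kappa}\Bigr)\le 6L^{-2},
$$

because $\Delta_l\ge\Delta_\kappa=30\kappa\eta^{-2}\log L$. By Markov's inequality, $|R_l|\le2\varepsilon L$ with probability at least $1/2$. Fix an outcome with $|R_l|\le2\varepsilon L$ and all these deviations below $\eta\Delta_l$. By the triangle inequality, $B_l$ is $l$-regular.

*Step 3: the permutation.* Put $B=B_\kappa$ and $\Delta=\Delta_\kappa$, and let $e(S,T)$ count the arcs of $B$ from $S$ to $T$. All row and column sums of $B$ are at least $0.9\Delta$, and

$$
\Bigl|e(S,T)-\frac{\Delta|S||T|}{L}\Bigr|\le\frac{\Delta}{10}\sqrt{|S||T|}. \tag{3}
$$

Suppose that no permutation $\pi$ has $B_{i,\pi(i)}=1$ for all $i$. By Hall's theorem, there are nonempty sets $S,T$ with $|S|+|T|>L$ and $e(S,T)=0$. Transposing $B$ if necessary, assume that $|S|\le|T|$. Then (3) gives $|S|\le L/10$. Since $|V\setminus T|<|S|$, a second use of (3) gives

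$$
0.9\Delta|S|\le e(S,V\setminus T)\le\frac{\Delta|S|^2}{L}+\frac{\Delta|S|}{10}\le0.2\Delta|S|,
$$

a contradiction.

Thus $\pi$ exists. It has no cycle of length one or two, because its arcs belong to a tournament. Let $R=R_1\cup\cdots\cup R_\kappa$, so that $|R|\le2\kappa\varepsilon L$. The arc $(i,\pi(i))$ survived every round. Hence the $l$th member of $\mathcal H$ containing $\{i,\pi(i)\}$, if there is one, meets $R_l$. $\square$

**Proof of Theorem 2.** Fix a column $\delta$, and let $V$ index the other $M-1$ columns $a_i$. Let $\mathcal H$ consist of the $4$-subsets of $V$ whose columns form a word together with $\delta$. Each pair lies in at most $\kappa$ members. Take $R$ and $\pi$ from Lemma 5, delete the columns in $R$, and put

$$
I=\{i\in V:\ i\notin R,\ \pi(i)\notin R\}.
$$

For $i\in I$, every word containing $\{\delta,a_i,a_{\pi(i)}\}$ has lost a column, so this triple is clear in the remaining array. Also $|I|\ge M-1-2|R|$. Choose $C_\kappa$ so that the stated number of deletions is at least $2|R|+2$. If $|I|\ge2$, Proposition 1 proves the assertion. Otherwise that number is at least $M$, and there is nothing to prove. $\square$

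**Proof of Lemma 3.** Fix three columns $a_1,a_2,a_3$.

(i) Columns of a linear array are uniform exactly when they are linearly independent. A word $\{a_1,a_2,a_3,a_j,a_l\}$ thus gives a relation

$$
a_1+\lambda a_2+\mu a_3=\alpha a_j+\beta a_l
$$

with all coefficients nonzero. Two different words with the same $(\lambda,\mu)$ would give a nontrivial relation among at most four columns. So there are at most $(s-1)^2$ such words.

(ii) Any five columns are constant on the left cosets of a common subgroup, of some index $\nu'\le\nu^5$. Their joint probabilities $P(x)$ are multiples of $1/\nu'$. For a word, some $|P(x)-s^{-5}|$ is therefore at least $(s\nu)^{-5}$. Let $\omega=\exp(2\pi\mathrm i/s)$. Parseval's identity and strength four give, for every word $\{a_1,a_2,a_3,a_j,a_l\}$,

$$
\sum_{u\in\{1,\ldots,s-1\}^5}\bigl|E\,\omega^{u_1a_1+u_2a_2+u_3a_3+u_4a_j+u_5a_l}\bigr|^2
=s^5\sum_x\bigl(P(x)-s^{-5}\bigr)^2\ge s^{-5}\nu^{-10}.
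$$

The functions $\omega^{u_4a_j+u_5a_l}$, with $j<l$ and $u_4,u_5\ne0$, are orthonormal by strength four. Bessel's inequality, applied for each $(u_1,u_2,u_3)$, shows that the left side summed over all pairs $\{j,l\}$ is at most $(s-1)^3$. The bound follows. $\square$

**Proof of Theorem 3.** We use the dual of the extended double-error-correcting BCH code. Let $F=\mathrm{GF}(M)$. The runs are the characters $\chi$ of the additive group $\mathrm{GF}(2)\times F\times F$, and the columns are $a_x=\chi(1,x,x^3)$ for $x\in F$. A sum of an odd number of the vectors $(1,x,x^3)$ is nonzero. Moreover, $x+y\ne0$ and $x^3+y^3$ determine $xy$, and hence $\{x,y\}$. Thus the array has strength five.

The functions $\chi\mapsto\chi(\epsilon,u,v)$ form an orthonormal basis of the functions on the runs. Call those with $\epsilon=1$ *odd* and those with $\epsilon=0$ *even*, and use the same terms for their spans.

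An odd basis function that is not a column has $v\ne u^3$. Writing it as $a_{u+x}a_{u+y}a_{u+z}$ amounts to solving

$$
z=x+y,\qquad xy(x+y)=v+u^3.
$$

Since $k$ is odd, cubing permutes $F$. There is thus exactly one solution with $y=\lambda x$ for each $\lambda\notin\{0,1\}$, and there are no others. Hence the function is a product of three distinct columns in $(M-2)/6$ ways. These triples are disjoint, because two of them that met would give a relation among at most four columns.

Suppose that $\rho<(M-2)/6$ columns are deleted and the others are refined into a strong orthogonal array of strength five. Then every odd basis function, apart from the deleted columns, is a product of one or three retained columns. Let $b_x$ be the second digit of a retained column. By (1), both $b_x$ and $a_xb_x$ are orthogonal to all such products. Their odd parts $p_x$ and $q_x$ therefore lie in the span $U$ of the deleted columns, and

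$$
b_x=p_x+a_xq_x,\qquad a_xb_x=q_x+a_xp_x.
$$

Let $x\ne y$ be retained. By (1), each of $b_x,a_xb_x$ is orthogonal to each of $b_y,a_yb_y$. Their even parts lie in $a_xU$ and $a_yU$, which are orthogonal by strength four. Hence their odd parts are orthogonal too. The spaces $\mathrm{span}(p_x,q_x)$ are thus $M-\rho$ nonzero, mutually orthogonal subspaces of $U$. This gives $M-\rho\le\dim U=\rho$, a contradiction. So at least $(M-2)/6$ columns must be deleted. $\square$

**Proof of Proposition 2.** We use the coding $\pm1$.

*Strength four.* Take the $\lfloor3p/2\rfloor$ columns of depth two

$$
(a_i,\ \delta a_i')\quad(1\le i\le p),\qquad
(a'_{2l-1},\ a'_{2l})\quad(1\le l\le\lfloor p/2\rfloor).
$$

A list in (1) that has no digit $\delta a_i'$ consists of at most four distinct columns of the given array. A list with exactly one such digit also contains $a_i$ and at most two further columns different from $\delta$, so it is uniform as in (2). A list with two such digits is covered by the proof of Proposition 1, with $\pi$ sending $a_i$ to $a_i'$.

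That proof also shows that $\delta a_l$, for any $l\ne i$, enlarges the children of $(a_i,\delta a_i')$. The children of $(a'_{2l-1},a'_{2l})$ are enlarged by $\delta$, by strength four. Now apply Theorem 1.

*Strength five.* Take four copies of the array, distinguished by the four level combinations of two new columns $e_1,e_2$. Let $X=\{a_1,a_1',\ldots,a_p,a_p'\}$, and write $x'$ for the partner of $x\in X$. Put $\theta_x=1$ if $x$ is some $a_i$, and $\theta_x=\delta$ if $x$ is some $a_i'$. Define $2p$ columns $(A_x,B_x)$ of depth two by

$$
A_x=e_1x,\qquad B_x=e_2\,xx'\theta_x,
$$

and also write $A_1=e_1$ and $A_\delta=e_1\delta$. We claim that the $(A_x,B_x)$ form an $\mathrm{OOA}(4n,2p,2,2,5)$, and that the column $(A_1,A_\delta)$ enlarges all its children. Theorem 1 then finishes the proof.

Both claims say that certain nonempty products of at most five digits have mean zero. Each such product has at most two factors $B_x$.

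If it has none, then either it contains $e_1$ to an odd power, or it reduces to a nonempty product of at most four original columns. If it has one, then it contains $e_2$ to an odd power. In these cases the mean is zero.

Suppose that it has two, $B_x$ and $B_y$. The columns $x$ and $y$ use four of the five available digits. The other factors therefore form a subset of $\{A_x,A_y,A_w\}$ for some $w\in X\cup\{1\}$. If this subset has odd size, then $e_1$ occurs to an odd power. Otherwise, after possibly interchanging $x$ and $y$ and renaming $w$, the product is

$$
B_xB_y\,xw=x'yy'w\,\theta_x\theta_y,\qquad w\in X\cup\{1\},
$$

where $w=x$ represents the empty subset. If $\theta_x=\theta_y$, then $x',y,y'$ are distinct, and this reduces to a nonempty product of at most four original columns. If $\theta_x\ne\theta_y$, it equals $\delta yy'x'w$, which has mean zero because $\{\delta,y,y'\}$ is clear. $\square$

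**Proof of Lemma 4.** Make $\Gamma=\mathbb Z_4\times F\times F$ into an abelian group of order $M^2$ by

$$
(c,x,y)+(c',x',y')=(c+c',\ x+x',\ y+y'+xx').
$$

Put $g_x=(1,x,0)$ for $x\in F$. For $x\ne y$, we have

$$
\begin{aligned}
2g_x&=(2,\ 0,\ x^2), & g_x-g_y&=(0,\ x+y,\ y(x+y)),\\
g_x+g_y&=(2,\ x+y,\ xy), & -g_x-g_y&=(2,\ x+y,\ xy+(x+y)^2).
\end{aligned} \tag{4}
$$

These elements are nonzero, and they are distinct apart from the symmetry of the last two expressions in $x$ and $y$. Within each of the four types, this follows by solving for $x$ and $y$. The first two coordinates separate the types, except for the last two. For these, note that $xy/(x+y)^2=u+u^2$ with $u=x/(x+y)$ has absolute trace zero. Adding $1$ changes the trace, because $F$ has odd degree $2k-1$ over $\mathrm{GF}(2)$.

Take the characters $\chi$ of $\Gamma$ as runs. The functions $\chi\mapsto\chi(g)$, $g\in\Gamma$, are orthonormal. Let $z_x=\chi(g_x)\in\{\pm1,\pm\mathrm i\}$, and define $M$ two-level columns by

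$$
a_x^{\pm}=\operatorname{Re}z_x\pm\operatorname{Im}z_x\qquad(x\in F).
$$

Each $a_x^\pm$ is a linear combination of $\chi(g_x)$ and $\chi(-g_x)$, and $a_x^+a_x^-=z_x^2=\chi(2g_x)$.

A product of an odd number of these columns has mean zero, by the parity of the first coordinate in $\Gamma$. A product of two distinct columns is a combination of functions $\chi(g)$ with $g$ in (4), and so has mean zero. Four distinct columns can be split into two pairs with no common subscript, and the products of the two pairs are orthogonal by the distinctness in (4). So the $M$ columns have strength five.

Keep the runs with $a_0^+=1$, delete that column, and put $\delta=a_0^-$. This gives an $\mathrm{OA}(M^2/2,M-1,2,4)$. Let $Q$ be the product of four distinct columns with nonzero subscripts. They form a word with $\delta$ exactly when the mean of $\delta Q$ over the retained runs is nonzero. With $E$ denoting the mean over all characters, that mean equals

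$$
E\bigl[(1+a_0^+)\,a_0^-Q\bigr]=E\bigl[\chi(2g_0)\,Q\bigr]. \tag{5}
$$

Suppose that $Q$ contains both $a_x^+$ and $a_x^-$. Then (5) is the inner product of $\chi(0,0,x^2)$ with a product of two distinct columns. It vanishes because $(0,0,x^2)$ does not occur in (4). This proves (i), and shows that the four subscripts in a word containing $\delta$ are distinct.

Let $\mathcal H$ consist of the $4$-subsets $\{x,y,u,v\}$ of $F^*$ such that

$$
\pm g_x\pm g_y\pm g_u\pm g_v=2g_0
$$

for some choice of signs. By (5), every word containing $\delta$ gives a member of $\mathcal H$. Now fix $x$ and $y$. Since $2g_0=-2g_0$, we may take the sign of $g_x$ to be positive. Each of the two signs of $g_y$ then determines $\pm g_u\pm g_v$, which determines $\{u,v\}$ by (4). This proves (ii). $\square$

**Proof of Theorem 4.** If $m\ge M-2$, then $m^2+5m+2\ge M^2+M-4>2n$. Lemma 1 therefore gives the upper bound. Proposition 2 and Lemma 4(i), with $p=M/2-1$, give the lower bound $\lfloor3p/2\rfloor=3M/4-2$.

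For the other lower bound, we may assume that $M$ is large. Apply Lemma 5 with $\kappa=2$ to the family $\mathcal H$ of Lemma 4(ii). We obtain a set $R\subseteq F^*$ of size $O(\sqrt{M\log M})$ and a permutation $\pi$ of $F^*$. Delete $a_x^+$ and $a_x^-$ for all $x\in R$. Whenever $x\notin R$ and $\pi(x)\notin R$, send $a_x^+$ to $a_{\pi(x)}^+$ and $a_x^-$ to $a_{\pi(x)}^-$.

This map is injective, fixes no column and interchanges no two columns. A word containing $\delta$, a column and its image gives a member of $\mathcal H$ that contains $\{x,\pi(x)\}$. That member meets $R$, so the word has lost a column. Hence Proposition 1 applies to the remaining array. It gives a strong orthogonal array of strength four with at least

$$
2\bigl(M/2-1-2|R|\bigr)=M-O\bigl(\sqrt{M\log M}\bigr)
$$

factors. The last assertion follows because Lemma 1 gives $h(n,2,4)\le\sqrt{2n}$ for every $n$. $\square$
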